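\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\begin{flushleft}
{\Large\bfseries Exact Uniform Strong Convergence and Asymptotic Normality of Kernel-Type Estimators for Stationary Negatively Regression Dependent Sequences}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bfseries Abstract}

We consider a strictly stationary, negatively regression dependent (NRD) sequence with a uniformly continuous marginal density. For bandwidths that vary regularly with index in $(-1/3,0)$, we prove that the maximal deviation of the kernel density estimator from its mean obeys the almost sure law of the logarithm, with exactly the constant of the independent case. For all bandwidths with $h_n\to0$ and $nh_n\to\infty$, we prove asymptotic normality with the independent-case variance outside a countable set of points. No mixing condition, rate of covariance decay or joint density is assumed. If only subfamilies with indices at least $m$ apart are NRD, the upper limit in the uniform law grows by at most the factor $\sqrt m$, which is attained. Under further smoothness and bandwidth conditions, we deduce limit theorems for the estimators of the hazard rate and the mode.

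\section{Introduction}

Kernel estimators are routinely applied to dependent data, while the error bands drawn around them usually come from the theory for independent samples. An upper bound on the rate of convergence cannot justify such bands. One needs the exact size of the error, and it is natural to ask whether a qualitative assumption of negative dependence can determine it.

Let $\{X_n,n\ge1\}$ have common density $f$ and distribution function $F$. For a kernel $k$ and a bandwidth $h_n>0$, put
\[
\hat f_n(x)=\frac1{nh_n}\sum_{i=1}^nk\Big(\frac{x-X_i}{h_n}\Big),\qquad
\widehat F_n(x)=\int_{-\infty}^x\hat f_n(y)\,dy .
\]

For independent samples, Parzen (1962) proved the asymptotic normality of $\hat f_n(x)$. Stute (1982) found the exact almost sure size of the uniform deviation, known as the law of the logarithm; see also Gin\'e and Guillou (2002). For time series, asymptotic normality was obtained by Robinson (1983) under strong mixing and by Roussas (2000) under association. Neumann (1998) and Liu and Wu (2010) gave precise uniform approximations. These results for time series rest on quantitative weak dependence and on conditions on joint or conditional densities.

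Under qualitative negative dependence the difficulty is that $k((x-\cdot)/h_n)$ is not monotone. Splitting it into monotone parts loses the factor $h_n$ in its variance. Thus Ba et al.\ (2026), whose work prompted this paper, state the rate $O((\log n/(nh_n^2))^{1/2}+h_n^2)$ for $m$-linearly extended negative quadrant dependent ($m$-LENQD) sequences. This is at best $(\log n/n)^{1/3}$, against $(\log n/n)^{2/5}$ under independence. Moreover, the LENQD property alone does not ensure consistency (Example~\ref{ex:mix}), so another hypothesis is needed.

We use negative regression dependence, which goes back to Lehmann (1966). The multivariate form below is that of Dubhashi and Ranjan (1998). Vectors are ordered coordinatewise.

\begin{definition}
A vector $(X_1,\dots,X_n)$ is NRD if, for each $B\subset\{1,\dots,n\}$, there are a regular conditional distribution given $X_B$ and a Borel set $D_B$ with $P(X_B\in D_B)=1$ such that $x\mapsto E[\varphi(X_{B^c})\mid X_B=x]$ is nonincreasing on $D_B$ for every bounded nondecreasing Borel function $\varphi$. A sequence is NRD if all its finite subfamilies are.
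\end{definition}

\begin{definition}
Let $m\ge1$. A sequence is $m$-NRD if every finite subfamily whose indices are at least $m$ apart is NRD.
\end{definition}

Neither of NRD and negative association implies the other; see Su and Hu (2026). Both hold for stationary Gaussian sequences with nonpositive correlations. For binary NRD variables, Garbe and Vondr\'ak (2018) proved concentration of Lipschitz functions.

We show that stationarity and NRD suffice for the theorems of Stute and Parzen, with unchanged constants, under the conditions of Section~2. Newman (1984) showed that stationarity and negative dependence suffice for the central limit theorem for sums. Our results extend that principle to statistics that are local and nonmonotone, and to the moderate deviations that govern their maxima. Section~3 treats the hazard rate and the mode, and Section~4 gives examples.

\section{Assumptions and main results}

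Limits are taken as $n\to\infty$, and $C,c$ denote positive constants independent of $n$. Stationary means strictly stationary. We write $\|\cdot\|_p$ for the $L^p(\R)$ norm and set
\[
b_n=\sqrt{\frac{2\log(1/h_n)}{nh_n}} .
\]

\begin{enumerate}[label=(H\arabic*)]
\item (i) $k$ is continuous, integrable and of bounded variation.\\
(ii) $\int k=1$, $\int t^2|k(t)|\,dt<\infty$ and $\int tk(t)\,dt=0$.
\item $h_n=n^{-\alpha}\ell(n)$, where $0<\alpha<1/3$ and $\ell>0$ is slowly varying.
\item (i) $f$ is uniformly continuous.\\
(ii) $f'$ and $f''$ exist and are bounded.
\item $f$ has bounded continuous derivatives up to order three and a unique maximizer $\theta$, with $f''(\theta)<0$. The derivatives $k'$ and $k''$ exist and satisfy (H1)(i).
\end{enumerate}

\begin{remark}
The Gaussian and Epanechnikov kernels satisfy (H1). Part (i) also allows signed kernels with any integral, so Theorems \ref{th:law} and \ref{th:clt} apply to estimators of derivatives. Assumption (H2) covers the usual choices $n^{-1/5}$, $(\log n/n)^{1/5}$ and $n^{-1/7}$. None of (H1)--(H4) concerns the dependence.
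\end{remark}

Our main result is the following. All proofs are in the Appendix.

\begin{theorem}\label{th:law}
Let $\{X_n\}$ be stationary and NRD, and let (H1)(i), (H2) and (H3)(i) hold. For every nondegenerate closed interval $J$, including $J=\R$,
\begin{equation}\label{law}
b_n^{-1}\sup_{x\in J}|\hat f_n(x)-E\hat f_n(x)|\to\|k\|_2\sup_{x\in J}\sqrt{f(x)}\quad\text{a.s.}
\end{equation}
If $J$ is also bounded and $w\ge0$ is continuous on $J$, then
\begin{equation}\label{wlaw}
b_n^{-1}\sup_{x\in J}w(x)|\hat f_n(x)-E\hat f_n(x)|\to\|k\|_2\sup_{x\in J}w(x)\sqrt{f(x)}\quad\text{a.s.}
\end{equation}
\end{theorem}

\begin{remark}
Suppose that (H1)(ii) and (H3)(ii) also hold, so that the bias is $O(h_n^2)$.
\begin{enumerate}[label=(\roman*)]
\item With $h_n=(\log n/n)^{1/5}$ we get $\|\hat f_n-f\|_\infty=O((\log n/n)^{2/5})$ a.s.
\item Let $nh_n^5/\log n\to0$, let $f>0$ on a compact $J$, and let $0<\varepsilon<1$. By \eqref{wlaw} with $w=f^{-1/2}$, almost surely the band $\hat f_n\pm(1+\varepsilon)b_n\|k\|_2\hat f_n^{1/2}$ covers $f$ on $J$ for all large $n$. With $1-\varepsilon$ in place of $1+\varepsilon$, it fails for all large $n$.
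\end{enumerate}
\end{remark}

\begin{theorem}\label{th:clt}
Let $\{X_n\}$ be stationary and NRD, and let (H3)(i) hold. There is an at most countable set $\mathcal E$, depending only on the law of the sequence, with the following property. If $x\notin\mathcal E$, $f(x)>0$, (H1)(i) holds, $h_n\to0$ and $nh_n\to\infty$, then
\[
\sqrt{nh_n}\,\big(\hat f_n(x)-E\hat f_n(x)\big)\xrightarrow{d}N\big(0,f(x)\|k\|_2^2\big).
\]
A point with $f(x)>0$ lies outside $\mathcal E$ if each pair $(X_1,X_{1+j})$, $j\ge1$, has a density bounded near $(x,x)$. The bound and the neighbourhood may depend on $j$.
\end{theorem}

\begin{theorem}\label{th:m}
Let $\{X_n\}$ be stationary and $m$-NRD, and let (H1)(i), (H2) and (H3)(i) hold. Then
\[
\limsup b_n^{-1}\|\hat f_n-E\hat f_n\|_\infty\le\|k\|_2\sqrt{m\|f\|_\infty}\quad\text{a.s.}
\]
For every $m$ and every such $f$, equality holds for some stationary $m$-NRD sequence.
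\end{theorem}

\begin{remark}
Theorem \ref{th:law} fails without stationarity (Example~\ref{ex:strat}), so it does not follow from inequalities valid for all NRD vectors. Stationarity makes the covariances of bounded monotone functions summable. However, the supremum is governed by events of probability about $h_n$, and on such rare events the dependence could be much stronger than it is on average. The key step, Lemma~\ref{l:key}, excludes this. An exponential tilt inside a small window barely changes the law of the number of observations above the median. Additional long-range dependence would lower the variance of that number, so it cannot appear under the tilt.
\end{remark}

\section{Kernel-type estimators of the hazard rate and the mode}

\subsection{Kernel estimator of the hazard rate}

The hazard rate is $r=f/(1-F)$. As in Ba et al.\ (2026), we estimate it by $\hat r_n=\hat f_n/(1-\widehat F_n)$.

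\begin{theorem}\label{th:haz}
Let $\{X_n\}$ be stationary and NRD, let (H1)--(H3) hold, and let $nh_n^5/\log n\to0$. For every nondegenerate compact interval $J$ on which $F<1$,
\[
b_n^{-1}\sup_{x\in J}|\hat r_n(x)-r(x)|\to\|k\|_2\sup_{x\in J}\frac{\sqrt{f(x)}}{1-F(x)}\quad\text{a.s.}
\]
If moreover $nh_n^5\to0$, $x\notin\mathcal E$ and $f(x)>0$, then
\[
\sqrt{nh_n}\,(\hat r_n(x)-r(x))\xrightarrow{d}N\Big(0,\frac{f(x)\|k\|_2^2}{(1-F(x))^2}\Big).
\]
\end{theorem}

\subsection{Kernel estimator of the mode}

Let $\theta_n$ be a measurable maximizer of $\hat f_n$, and put $\mu_2=\int t^2k(t)\,dt$. For independent samples, the limit law of $\theta_n$ was studied by Parzen (1962) and Romano (1988).

\begin{theorem}\label{th:mode}
Let $\{X_n\}$ be stationary and NRD, and let (H1), (H2) and (H4) hold with $\alpha<1/5$. Then
\[
|\theta_n-\theta|=O\Big(\sqrt{\frac{\log n}{nh_n^3}}+h_n^2\Big)\quad\text{a.s.}
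\]
If moreover $\theta\notin\mathcal E$ and $(nh_n^7)^{1/2}\to\tau\in[0,\infty)$, then
\[
\sqrt{nh_n^3}\,(\theta_n-\theta)\xrightarrow{d}
N\Big(-\frac{\tau\mu_2f'''(\theta)}{2f''(\theta)},\ \frac{f(\theta)\|k'\|_2^2}{f''(\theta)^2}\Big).
\]
\end{theorem}

\section{Examples}

Strictly increasing transformations preserve NRD. The first two examples can therefore be given any marginal density.

\begin{example}
A nonsingular Gaussian vector whose covariance matrix $\Sigma$ has nonpositive off-diagonal entries is NRD. Indeed, $\Sigma_{BB}$ is a Stieltjes matrix, so its inverse has nonnegative entries. Hence $\Sigma_{B^cB}\Sigma_{BB}^{-1}$ has nonpositive entries, while the conditional covariance does not depend on $X_B$. Any numbers $\rho_j\le0$ with $\sum_{j\ge1}|\rho_j|\le1/2$ are thus the correlations of a stationary NRD sequence, however slowly the series converges. In particular, the Gaussian MA(2) model that Ba et al.\ (2026) fit to differenced ocean temperatures is NRD. The moving sums in their simulation are $m$-NRD.
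\end{example}

\begin{example}
A nondegenerate stationary determinantal process $\{\epsilon_i\}$ with values in $\{0,1\}$ has full support and is conditionally negatively associated (Lyons 2003; Lyons and Steif 2003). Changing one conditioning coordinate at a time shows that it is NRD. So is $X_i=\epsilon_i+U_i$, where the $U_i$ are independent, uniform on $(0,1)$ and independent of $\{\epsilon_i\}$.
\end{example}

\begin{example}\label{ex:mix}
Let $X_i=\epsilon+Z_i$, where $\epsilon=\pm1/2$ with equal probabilities, the $Z_i$ are standard normal, and all these variables are independent. If $A,A'$ depend on disjoint sets of coordinates, conditioning on $\epsilon$ gives $P(A\cap A')\le2P(A)P(A')$. The sequence is therefore stationary and LENQD with dominating constant $2$. Yet under (H1) and (H2), $\hat f_n$ converges to the $N(\epsilon,1)$ density, which is not $f$. Thus NRD cannot be replaced by LENQD, and the consistency statements of Ba et al.\ (2026) need an additional hypothesis.
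\end{example}

\begin{example}\label{ex:strat}
Take one uniform point from each of $L$ equal subintervals of $(0,1)$, independently, put the points in random order, and apply $F^{-1}$. This vector is NRD, since raising the occupied cells lowers the free ones. Concatenate independent blocks of this kind with $L=1^4,2^4,3^4,\dots$ The resulting sequence is NRD with marginal density $f$. Each of the $O(n^{1/5})$ complete blocks contributes $O(1)$ to $nh_n(\hat f_n-E\hat f_n)$. The incomplete block has $O(n^{4/5})$ terms and is controlled by \eqref{unif} below. Hence the limit in \eqref{law} is $0$, and stationarity cannot be dropped.
\end{example}

\section{Conclusion}

For stationary NRD sequences, under the conditions above, kernel estimators have the same exact uniform error as under independence, and the same normal limits outside a countable set. The restriction $\alpha<1/3$ comes from Step 2 of Lemma~\ref{l:key}. We do not know whether Theorem~\ref{th:law} holds for $1/3\le\alpha<1$, or whether the exceptional set in Theorem~\ref{th:clt} can be removed.

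\section*{References}
\begin{description}\itemsep=-\parsep
\item[] Alev, V. L., and L. C. Lau. 2020. Improved analysis of higher order random walks and applications. \textit{Proceedings of STOC 2020}.
\item[] Anari, N., K. Liu, and S. Oveis Gharan. 2020. Spectral independence in high-dimensional expanders and applications to the hardcore model. \textit{Proceedings of FOCS 2020}.
\item[] Ba, P., Z. Feng, J. Shi, and Y. Lyu. 2026. Uniform strong convergence of kernel-type estimators for $m$-LENQD sequences with applications. arXiv:2610.36496.
\item[] Bolthausen, E. 1982. On the central limit theorem for stationary mixing random fields. \textit{Annals of Probability} 10:1047--50.
\item[] Chen, X., Z. Chen, Z. Chen, Y. Yin, and X. Zhang. 2025. Rapid mixing on random regular graphs beyond uniqueness. arXiv:2504.03406.
\item[] Chen, Y., and R. Eldan. 2022. Localization schemes: a framework for proving mixing bounds for Markov chains. \textit{Proceedings of FOCS 2022}.
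\item[] Dikstein, Y., and M. Hopkins. 2024. Chernoff bounds and reverse hypercontractivity on HDX. arXiv:2404.10961.
\item[] Dubhashi, D., and D. Ranjan. 1998. Balls and bins: a study in negative dependence. \textit{Random Structures \& Algorithms} 13:99--124.
\item[] Garbe, K., and J. Vondr\'ak. 2018. Concentration of Lipschitz functions of negatively dependent variables. arXiv:1804.10084.
\item[] Gin\'e, E., and A. Guillou. 2002. Rates of strong uniform consistency for multivariate kernel density estimators. \textit{Annales de l'Institut Henri Poincar\'e B} 38:907--21.
\item[] Lehmann, E. L. 1966. Some concepts of dependence. \textit{Annals of Mathematical Statistics} 37:1137--53.
\item[] Liu, W., and W. B. Wu. 2010. Simultaneous nonparametric inference of time series. \textit{Annals of Statistics} 38:2388--421.
\item[] Lyons, R. 2003. Determinantal probability measures. \textit{Publications Math\'ematiques de l'IH\'ES} 98:167--212.
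\item[] Lyons, R., and J. E. Steif. 2003. Stationary determinantal processes: phase multiplicity, Bernoullicity, entropy, and domination. \textit{Duke Mathematical Journal} 120:515--75.
\item[] Neumann, M. H. 1998. Strong approximation of density estimators from weakly dependent observations by density estimators from independent observations. \textit{Annals of Statistics} 26:2014--48.
\item[] Newman, C. M. 1984. Asymptotic independence and limit theorems for positively and negatively dependent random variables. In \textit{Inequalities in Statistics and Probability}, 127--40. Hayward: IMS.
\item[] Parzen, E. 1962. On estimation of a probability density function and mode. \textit{Annals of Mathematical Statistics} 33:1065--76.
\item[] Robinson, P. M. 1983. Nonparametric estimators for time series. \textit{Journal of Time Series Analysis} 4:185--207.
\item[] Romano, J. P. 1988. On weak convergence and optimality of kernel density estimates of the mode. \textit{Annals of Statistics} 16:629--47.
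\item[] Roussas, G. G. 2000. Asymptotic normality of the kernel estimate of a probability density function under association. \textit{Statistics \& Probability Letters} 50:1--12.
\item[] Schriever, B. F. 1983. Scaling of order dependent categorical variables with correspondence analysis. \textit{International Statistical Review} 51:225--37.
\item[] Stute, W. 1982. A law of the logarithm for kernel density estimators. \textit{Annals of Probability} 10:414--22.
\item[] Su, Y., and T. Hu. 2026. Full negative regression dependence: counterexamples for tail dependence and negative association. arXiv:2609.23313.
\end{description}

\appendix
\section*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\theequation}{A.\arabic{equation}}

We begin with four finite-sample tools, which adapt known methods. Lemma~\ref{l:var} is a form of spectral independence (Anari et al.\ 2020), proved by a Perron--Frobenius argument of the kind Schriever (1983) used for two variables. Lemma~\ref{l:tilt} uses localization as in Chen and Eldan (2022) and Chen et al.\ (2025). Lemmas \ref{l:bern} and \ref{l:poin} are related to the concentration bounds of Dikstein and Hopkins (2024) and the local-to-global theorem of Alev and Lau (2020).

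Subvectors of an NRD vector are NRD. So is its conditional law given $X_B=x$, for almost every $x$: conditioning further on $X_{B'}$ amounts to conditioning on $X_{B\cup B'}$, and almost every section of $D_{B\cup B'}$ has full conditional measure. We write $\nu\Phi=\int\Phi\,d\nu$, and $V(g)$ for the total variation of $g$.

\begin{lemma}\label{l:var}
If $(X_1,\dots,X_n)$ is NRD and the $a_i$ are bounded Borel functions, then
$\Var\sum_ia_i(X_i)\le2\sum_i\Var a_i(X_i)$.
\end{lemma}

\begin{proof}
On the Hilbert space of tuples $a=(a_i)$, with $a_i(X_i)$ centred and square integrable, define
\[
(Ta)_i=-\sum_{j\ne i}E[a_j(X_j)\mid X_i].
\]
This operator is bounded and self-adjoint, and $\langle a,a-Ta\rangle=\Var\sum a_i(X_i)\ge0$. Its spectrum therefore lies in $(-\infty,1]$.

Let $\mathcal K$ be the cone of tuples whose components are nondecreasing on sets of full measure. NRD gives $T\mathcal K\subset\mathcal K$, and Chebyshev's covariance inequality gives $\langle a,a'\rangle\ge0$ on $\mathcal K$. So the spectral measure of any $a\in\mathcal K$ has nonnegative moments. It has no mass below $-1$, since otherwise its odd moments would tend to $-\infty$. The span of $\mathcal K$ is dense, so $T\ge-1$, which is the claim.
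\end{proof}

The next proofs use the following revealing scheme. Let $Y=(Y_1,\dots,Y_n)$ be random, and let $\rho_i\ge0$ be bounded Borel functions. Given $Y$, the pairs $(i,Y_i)$ are revealed at independent exponential times with rates $\rho_i(Y_i)$. Let $B_t$ be the set of indices revealed by time $t$, and $\nu_t$ the conditional law of $Y$ given the history up to $t$. By Bayes' formula, $\nu_t$ is the original law conditioned on the revealed values and reweighted by $\exp(-t\sum_{i\notin B_t}\rho_i(Y_i))$.

For bounded $\Phi$, the martingale $\nu_t\Phi$ has at most $n$ jumps and is Lipschitz between them. Its variance is thus the expected sum of its squared jumps. A value in $dy$ is revealed at $i\notin B_t$ at rate $\rho_i(y)\nu_t(Y_i\in dy)$, and the martingale then jumps to $\nu_t(\Phi\mid Y_i=y)$. Hence
\begin{equation}\label{qv}
\Var(\nu_t\Phi)=\int_0^tE\sum_{i\notin B_v}\nu_v\Big[\rho_i(Y_i)\big\{\nu_v(\Phi\mid Y_i)-\nu_v\Phi\big\}^2\Big]dv .
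\end{equation}

Let $\mathcal T_n(s)$ be the class of laws $Q$ on $\R^n$ with $dQ\propto\exp(\sum\rho_i(x_i))\,dP$, where $P$ is any NRD law and $0\le\rho_i\le s$.

\begin{lemma}\label{l:tilt}
Let $Q\in\mathcal T_n(s)$ with $s\le1/10$.
\begin{enumerate}[label=(\roman*)]
\item $\Var_Q\sum a_i(X_i)\le3\sum\Var_Qa_i(X_i)$ for all bounded $a_i$.
\item There is a random NRD law $\nu$ with $E\nu=Q$ and $\Var(\nu\Phi)\le3s\Var_Q\Phi$ for all bounded $\Phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta(s)\le n$ be the best constant in (i) over $\mathcal T_n(s)$. It is nondecreasing, and $\eta(0)\le2$. For $s'<s$, replacing $\rho_i$ by $(s'/s)\rho_i$ changes densities by a factor at most $e^{n(s-s')}$. So $\eta(s)\le e^{2n(s-s')}\eta(s')$, and $\eta$ is continuous. Taking $a_i=E(\Phi\mid X_i)$ and using Cauchy--Schwarz gives
\[
\sum_i\Var E(\Phi\mid X_i)\le\eta(s)\Var\Phi
\]
under every law in $\mathcal T_n(s)$.

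Run the revealing scheme under $Q$ with rates $\rho_i$. For $t\le1$, $\nu_t$ is a conditional law of $P$ reweighted by $\exp((1-t)\sum\rho_i)$. Thus $\nu_t\in\mathcal T_n(s)$, and $\nu=\nu_1$ is NRD. By \eqref{qv}, $\Var(\nu\Phi)\le s\eta(s)\Var_Q\Phi$. For $S=\sum a_i(X_i)$, Lemma~\ref{l:var} now gives
\[
(1-s\eta(s))\Var_QS\le E\Var_\nu S\le2\sum\Var_Qa_i(X_i).
\]
If $\eta(s)=3$ for some $s\le1/10$, this yields $\eta(s)\le2/0.7<3$, a contradiction. By continuity $\eta<3$ on $[0,1/10]$, which proves both parts.
\end{proof}

\begin{lemma}\label{l:bern}
(i) Let $(X_1,\dots,X_n)$ be NRD, $|a_i|\le1$, $S=\sum a_i(X_i)$ and $v=\sum Ea_i(X_i)^2$. Let $dP_\lambda\propto e^{\lambda S}dP$. Then $\Var_\lambda S\le4v$ for $|\lambda|\le1/20$, and
\begin{equation}\label{bern}
P(|S-ES|\ge t)\le2\exp\{-\min(t^2/(8v),\,t/40)\},\qquad t>0.
\end{equation}
(ii) Let $\{X_n\}$ be NRD with common density $f$. Almost surely, for all large $n$, all integer intervals $D\subset[1,n]$ and all $g$ that are either indicators of intervals or continuous, of bounded variation and zero at $\pm\infty$,
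\begin{equation}\label{unif}
\Big|\sum_{i\in D}\{g(X_i)-Eg(X_1)\}\Big|\le C\Big(\sqrt{|D|\,V(g)\,E|g(X_1)|\log n}+V(g)\log n\Big),
\end{equation}
where $C$ is universal.
\end{lemma}

\begin{proof}
(i) We have $P_\lambda\in\mathcal T_n(2|\lambda|)$, with $\rho_i=\lambda a_i+|\lambda|$. Put $v(\lambda)=\sum E_\lambda a_i^2$. Lemma~\ref{l:tilt} gives $|v'(\lambda)|=|\Cov_\lambda(\sum a_i^2,S)|\le3v(\lambda)$. Hence $\Var_\lambda S\le3e^{3/20}v\le4v$. So $\log Ee^{\lambda(S-ES)}\le2v\lambda^2$ for $|\lambda|\le1/20$, and \eqref{bern} follows from Markov's inequality.

(ii) There are $O(n^4)$ pairs $(D,A)$ in which $A$ is an interval whose endpoints are quantiles of orders in $\{0,1/n,\dots,1\}$. For $g=1_A$, \eqref{bern} and the Borel--Cantelli lemma bound the left side of \eqref{unif} by $C(\sqrt{|D|P(X_1\in A)\log n}+\log n)$. Sandwiching extends this to all intervals. For continuous $g$, write
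\[
g=\int_0^\infty(1_{\{g>t\}}-1_{\{g<-t\}})\,dt .
\]
The two open sets have together $N(t)$ components, where $\int N(t)\,dt\le V(g)$ by Banach's indicatrix formula. Apply the interval bound to each component, and use Cauchy--Schwarz over the components and over $t$.
\end{proof}

\begin{lemma}\label{l:poin}
Let $X$ have law $Q\in\mathcal T_n(1/10)$. Independently of $X$, let $B$ contain each index independently with probability $q<1$. For any bounded $G(B)=G(B,X_B)$,
\begin{equation}\label{poin}
\Var G(B)\le(1-q)^{-2}E\sum_{i\in B}\{G(B)-G(B\setminus\{i\})\}^2 .
\end{equation}
Moreover, for $j\ge0$ and bounded $\psi_i$, with a universal $C$,
\begin{equation}\label{pair}
\Var_Q\sum_{i\le n-j}\psi_i(X_i,X_{i+j})\le C\sum_{i\le n-j}E_Q\psi_i(X_i,X_{i+j})^2 .
\end{equation}
\end{lemma}

\begin{proof}
Run the revealing scheme with $Y_i=(1_{\{i\in B\}},X_i)$ and rates $1_{\{i\in B\}}$. Under $\nu_t$, the law of $X$ is in $\mathcal T_n(1/10)$. The unrevealed indices belong to $B$ independently of each other and of $X$, with probability $q_t=qe^{-t}/(1-q+qe^{-t})$. With sums over $i\notin B_t$,
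\begin{align*}
\Var_{\nu_t}\sum1_{\{i\in B\}}a_i(X_i)
&=q_t^2\Var_{\nu_t}\sum a_i(X_i)+q_t(1-q_t)\sum\nu_ta_i^2\\
&\le(1+2q_t)\,q_t\sum\nu_ta_i^2 .
\end{align*}
Take $a_i(x)=\nu_t(G\mid i\in B,X_i=x)-\nu_tG$. Then $q_t\sum\nu_ta_i^2$ is the covariance under $\nu_t$ of $G$ with the sum on the left. So it is at most $(1+2q_t)\Var_{\nu_t}G$.

By \eqref{qv}, $w(t)=E\Var_{\nu_t}G$ satisfies $w'\ge-(1+2q_t)w$ almost everywhere. Since $\int_0^\infty q_t\,dt=-\log(1-q)$, we get $w(t)\ge e^{-t}(1-q)^2\Var G$. On the other hand,
\[
w(t)\le E\{G(B)-G(B_t)\}^2=e^{-t}E\sum_{i\in B}\{G(B)-G(B\setminus\{i\})\}^2+O(e^{-2t}).
\]
Letting $t\to\infty$ proves \eqref{poin}.

For $j\ge1$, apply \eqref{poin} with $q=1/2$ and $G=\sum1_{\{i,i+j\in B\}}\psi_i$. Here $E(G\mid X)=\frac14\sum\psi_i$, and deleting an index affects at most two terms. This gives \eqref{pair}. The case $j=0$ is Lemma~\ref{l:tilt}(i).
\end{proof}

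The next lemma recovers the small factor that is lost when a kernel is split into monotone parts. Fix $z\in\R$ and put $u=1_{(z,\infty)}$. Call a variable \emph{$\delta$-balanced} for an interval $I$ if it has mass at least $\delta$ on each of four sets: to the left of $I$, to the right of $I$, $(-\infty,z]$ and $(z,\infty)$.

\begin{lemma}\label{l:win}
Let $X$ be NRD, and let $X_i$ be $\delta$-balanced for $I$. Let $|g|\le1$, with $g=0$ outside $I$.
\begin{enumerate}[label=(\roman*)]
\item If $\Phi,\Psi$ are bounded functions of $(X_j)_{j\ne i}$ and $\Psi\pm\Phi$ are nondecreasing, then
\[
|\Cov(g(X_i),\Phi)|\le2\delta^{-2}P(X_i\in I)\,|\Cov(u(X_i),\Psi)| .
\]
\item If $X_j$, $j\neq i$, is $\delta$-balanced and $v$ is bounded and nondecreasing, then
\[
|\Cov(u(X_i),v(X_j))|\le\delta^{-1}V(v)\,|\Cov(u(X_i),u(X_j))| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi$ be nonincreasing with $E\psi(X_i)=0$, and let $F_i$ be the distribution function of $X_i$. The function $t\mapsto\int_0^t\psi(F_i^{-1}(y))\,dy$ is concave, vanishes at $0$ and $1$, and has maximum $\frac12E|\psi(X_i)|$. Evaluating it at $F_i(z)\in[\delta,1-\delta]$ gives
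\begin{equation}\label{conc}
E|\psi(X_i)|\le2\delta^{-1}|E\psi(X_i)u(X_i)| .
\end{equation}
By monotonicity, also $|\psi|\le\delta^{-1}E|\psi(X_i)|$ on $I$, up to a null set.

For nondecreasing $\Phi$, take $\psi=E(\Phi\mid X_i=\cdot)-E\Phi$. This gives (i) with $\Psi=\Phi$. In general, apply this case to $(\Psi+\Phi)/2$ and $(\Psi-\Phi)/2$. Their covariances with $u(X_i)$ are nonpositive and add up to $\Cov(u(X_i),\Psi)$.

For (ii), take $\psi=E(u(X_i)\mid X_j=\cdot)-Eu(X_i)$. Then $|E\psi(X_j)v(X_j)|\le\frac12V(v)E|\psi(X_j)|$, and \eqref{conc} applies to $X_j$.
\end{proof}

From now until the proof of Theorem~\ref{th:m}, $\{X_n\}$ is stationary and NRD with density $f$, and $F(z)=1/2$. Put
\[
u_i=u(X_i),\qquad \gamma_j=-\Cov(u_1,u_{1+j})\ge0\ \ (j\ge1),\qquad T=n^{-1/2}\sum_{i\le n}(u_i-\tfrac12).
\]
Since $0\le\Var T=\frac14-2\sum_{j<n}(1-j/n)\gamma_j$,
\begin{equation}\label{gam}
\sum_{j\ge1}\gamma_j\le\frac18,\qquad \Var T\to\frac14-2\sum_{j\ge1}\gamma_j .
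\end{equation}
For $I=(a,b]$, define
\[
\chi(I)=\sum_{j\ge1}2^{-j}P(X_{1+j}\in I\mid X_1\in I),
\]
with $\chi(I)=0$ if $P(X_1\in I)=0$.

\begin{lemma}\label{l:chi}
For disjoint intervals, $\sum_l\chi(I_l)\le1$. Hence the set
\[
\mathcal E=\{x:\limsup_{h\downarrow0}\chi((x-h,x+h])>0\}
\]
is at most countable.
\end{lemma}

\begin{proof}
Fix $j$. The function $H(x,y)=P(X_{1+j}\le y\mid X_1=x)$ is nondecreasing in both variables, for $x$ in a set of full measure. Order finitely many intervals $I_l=(a_l,b_l]$ of positive probability from left to right. Choose $x_l\in I_l$ in that set with
\[
P(X_{1+j}\in I_l\mid X_1\in I_l)\le H(x_l,b_l)-H(x_l,a_l).
\]
As $H(x_l,b_l)\le H(x_{l+1},a_{l+1})$, the right sides sum to at most $1$. This proves the first claim. Consequently the upper limit defining $\mathcal E$ exceeds $\varepsilon$ at no more than $1/\varepsilon$ points.
\end{proof}

We now show that a local sum keeps its independent-case variance under exponential tilting.

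\begin{lemma}\label{l:key}
Let $I_n$ be intervals with $\chi(I_n)\to0$, for which $X_1$ is $\delta$-balanced with a fixed $\delta>0$. Suppose that $p_n=P(X_1\in I_n)$ satisfies $n^{c-1/3}\le p_n\le n^{-c}$ for some $c>0$. Let $g_n$ vanish outside $I_n$, with $|g_n|\le1$ and $V(g_n)\le C$. Put $S=\sum_{i\le n}g_n(X_i)$, $dP_\lambda\propto e^{\lambda S}dP$ and $\lambda_n=\log n/\sqrt{np_n}$. Then
\[
\sup_{|\lambda|\le\lambda_n}\big|\Var_\lambda S-nEg_n(X_1)^2\big|=o(np_n).
\]
\end{lemma}

\begin{proof}
Write $I,p,g$ for $I_n,p_n,g_n$, and put $\kappa=\lambda_n/p\le n^{-3c/2}\log n$. All estimates below are uniform in $|\lambda|\le\lambda_n$. For large $n$, Lemma~\ref{l:bern} gives $\Var_\lambda S\le4np$. Lemma~\ref{l:tilt} gives a random NRD law $\nu$ with $E\nu=P_\lambda$ and
\begin{equation}\label{small}
\Var(\nu\Phi)\le6\lambda_n\Var_\lambda\Phi .
\end{equation}

\emph{Step 1: marginals of pairs change little.} Fix $j\ge0$, and let $\psi:\R^2\to[0,1]$ be Borel, possibly depending on $n$. Put $q_i(\lambda)=E_\lambda\psi(X_i,X_{i+j})$ and $q=q_i(0)$. If $q>0$, then \eqref{pair} gives
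\[
\sum_i\frac{(q_i')^2}{q_i}=\Cov_\lambda\Big(\sum_i\frac{q_i'}{q_i}\psi(X_i,X_{i+j}),S\Big)\le C\Big(np\sum_i\frac{(q_i')^2}{q_i}\Big)^{1/2}.
\]
So the curve $\lambda\mapsto(\sqrt{q_i(\lambda)})_i$ has Euclidean speed at most $C\sqrt{np}$, and $\sum_i(\sqrt{q_i}-\sqrt q)^2\le C\log^2n$. This is trivially true if $q=0$. It follows that
\begin{equation}\label{drift}
\sum_i(q_i-q)^2\le C\log^2n,\qquad\sum_i|q_i-q|\le C\big(\sqrt{nq}\,\log n+\log^2n\big).
\end{equation}
The last bound is $o(n)$, and it is $o(np)$ if $q\le p$.

\emph{Step 2: few indices degenerate under $\nu$.} For a Borel set $A$, \eqref{small} and \eqref{drift} give
\begin{equation}\label{marg}
E\sum_i\{\nu(X_i\in A)-P(X_1\in A)\}^2\le6\lambda_n\sum_iP_\lambda(X_i\in A)+C\log^2n .
\end{equation}
As $\log^2n=\lambda_n^2np$, the right side is at most $C\kappa n$ for every $A$, and at most $C\kappa np^2$ for $A=I$.

Call $i$ \emph{good} if $X_i$ is $\delta/2$-balanced under $\nu$ and $\nu(X_i\in I)\le2p$. Call it \emph{bad} otherwise. By \eqref{marg}, the expected number of bad indices is at most $C\kappa n$. Let $S^{\rm bad}$ be the part of $S$ coming from them. Cauchy--Schwarz, \eqref{marg} and Lemma~\ref{l:var} yield
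\begin{equation}\label{bad}
E\sum_{i\text{ bad}}\nu(X_i\in I)\le C\kappa np,\qquad E\Var_\nu S^{\rm bad}\le C\kappa np .
\end{equation}
For $i\ne j$, put $c_{ij}=-\Cov_\nu(u_i,u_j)\ge0$. Expanding the variance of $T$ gives
\begin{equation}\label{budget}
\frac1n\sum_{i\ne j}c_{ij}\le\frac14-\Var_\nu T\le\frac14 .
\end{equation}

\emph{Step 3: the tilt does not lower the variance of $T$.} Fix a bounded Lipschitz function $\varphi$. Removing the $i$th term from $T$ changes $\varphi(T)$ by at most $Cn^{-1/2}$. After this removal, Lemma~\ref{l:win}(i) applies under $\nu$ with $\Psi=Cn^{-1/2}\sum_{j\ne i}u_j$. Thus, for good $i$,
\[
|\Cov_\nu(g(X_i),\varphi(T))|\le Cpn^{-1/2}\Big(1+\sum_{j\ne i}c_{ij}\Big).
\]
By \eqref{budget}, these bounds sum to at most $Cp\sqrt n$. By \eqref{bad} and \eqref{small}, both $E\Cov_\nu(S^{\rm bad},\varphi(T))$ and $\Cov(\nu S,\nu\varphi(T))$ are $O(\sqrt{\kappa np})$. Therefore
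\[
\Big|\frac d{d\lambda}E_\lambda\varphi(T)\Big|=|\Cov_\lambda(S,\varphi(T))|\le C\sqrt{np}\,(\sqrt p+\sqrt\kappa),
\]
and so $|E_\lambda\varphi(T)-E\varphi(T)|\le C(\sqrt p+\sqrt\kappa)\log n\to0$.

Apply this to $\varphi_R$ and $\varphi_R^2$, where $\varphi_R$ is truncation at $\pm R$. We obtain
\[
\Var_\lambda T\ge\Var_\lambda\varphi_R(T)=\Var\varphi_R(T)+o(1).
\]
Under $P$, the variables $T^2$ are uniformly integrable by \eqref{bern}. Letting $R\to\infty$ gives $\Var_\lambda T\ge\Var T-o(1)$. By \eqref{small} and \eqref{gam},
\begin{equation}\label{low}
E\Var_\nu T\ge(1-6\lambda_n)\Var_\lambda T\ge\frac14-2\sum_{j\ge1}\gamma_j-o(1).
\end{equation}

\emph{Step 4: distant indices remain weakly correlated.} By \eqref{budget} and \eqref{low}, $n^{-1}E\sum_{i\ne j}c_{ij}\le2\sum_j\gamma_j+o(1)$. For each fixed $j\ge1$, \eqref{marg} and \eqref{drift} show that
\[
\frac1nE\sum_ic_{i,i+j}=\frac1n\sum_i\big\{E[(\nu u_i)(\nu u_{i+j})]-E_\lambda u_iu_{i+j}\big\}\to\frac14-Eu_1u_{1+j}=\gamma_j .
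\]
Subtracting, we get for each fixed $L$
\begin{equation}\label{far}
\frac1nE\sum_{|i-j|>L}c_{ij}\le2\sum_{j>L}\gamma_j+o(1).
\end{equation}

\emph{Step 5: the variance of $S$.} By \eqref{small} and \eqref{bad},
\[
\Var_\lambda S=E\sum_{i,j\text{ good}}\Cov_\nu(g(X_i),g(X_j))+o(np).
\]
The diagonal terms contribute $nEg(X_1)^2+o(np)$. This follows from \eqref{drift} with $\psi=g^2$, from \eqref{bad}, and from $|\nu g(X_i)|\le2p$ for good $i$.

A term with $1\le|i-j|\le L$ is at most $\nu(X_i\in I,X_j\in I)+4p^2$ in absolute value. By \eqref{drift} and $\chi(I)\to0$, these terms contribute $o(np)$.

For $|i-j|>L$, let $\bar g(y)$ be the variation of $g$ on $(-\infty,y]$. Both parts of Lemma~\ref{l:win}, with $\Phi=g(X_j)$ and $\Psi=\bar g(X_j)$, bound the term by $Cp\,c_{ij}$ in absolute value. By \eqref{far},
\[
|\Var_\lambda S-nEg(X_1)^2|\le Cnp\sum_{j>L}\gamma_j+o(np),
\]
with $C$ independent of $L$. Letting $L\to\infty$ completes the proof.
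\end{proof}

\begin{proof}[Proof of Theorem \ref{th:law}]
Write $h=h_n$ and $g_x=k((x-\cdot)/h)$, and put
\[
W_n(x)=\sum_{i\le n}\{g_x(X_i)-Eg_x(X_1)\},\qquad a_n=nhb_n,\qquad\sigma_x=\|k\|_2\sqrt{f(x)},\qquad\sigma=\sup_J\sigma_x .
\]
It suffices to prove $\sup_JW_n/a_n\to\sigma$ a.s., since the same applies to $-k$. Note that $\log(1/h)\sim\alpha\log n$, and that $f$ is bounded and vanishes at $\pm\infty$.

\emph{Reductions.} Multiply $k$ by a wide trapezoidal cutoff to obtain $\tilde k$. Then $V(k-\tilde k)$ stays bounded, while $k-\tilde k$ is small in $L^1$ and $L^2$. By \eqref{unif}, this changes $\sup_JW_n/a_n$ by at most $C\|k-\tilde k\|_1^{1/2}+o(1)$. So we may assume that $k$ vanishes outside $(-A,A)$ and, after scaling, that $|k|\le1$. By \eqref{unif} again, points with $f(x)\le\varepsilon$ contribute at most $C\sqrt\varepsilon+o(1)$. So we may assume that $J$ is compact.

Fix a small $\eta>0$ and let $\Gamma_n=J\cap\eta h_n\mathbb Z$. We claim that for each $\varepsilon>0$ there is $c>0$ such that, for large $n$,
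\begin{equation}\label{claim}
P\Big(\big|\max_{\Gamma_n}W_n/a_n-\sigma\big|>\varepsilon\Big)\le n^{-c}.
\end{equation}
Granting this, the Borel--Cantelli lemma gives almost sure convergence of the grid maxima along $N_l=\lceil(1+\eta)^l\rceil$. For $N=N_l\le n<N_{l+1}$ and large $l$, (H2) shows that $h_n/h_N$ and $a_n/a_N$ are $1+O(\eta)$. Let $|x-x'|\le\eta h_N$. Apply \eqref{unif} to the indices in $(N,n]$, and to the difference of the two kernels on $[1,N]$. Translations and dilations are continuous in $L^1$, so
\[
|W_n(x)-W_N(x')|\le\omega(\eta)\,a_N
\]
for large $l$, uniformly in $x,x',n$, where $\omega(\eta)\to0$ as $\eta\to0$. Letting $\eta\to0$ along a sequence proves \eqref{law}. It remains to prove \eqref{claim}.

\emph{Moderate deviations.} Let $I(x)=(x-Ah,x+Ah]$ and fix $\varepsilon_0>0$. Call $x\in\Gamma_n$ \emph{regular} if $f(x)\ge\varepsilon_0$ and $\chi(I(x))\le1/\log n$. By uniform continuity, at such points $X_1$ is $\delta$-balanced for $I(x)$ with a fixed $\delta$, $P(X_1\in I(x))$ is of order $h$, and $Eg_x(X_1)^2\sim h\sigma_x^2$.

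Lemma~\ref{l:key} applies to every sequence of regular points, hence uniformly over them. Integrating it twice in $\lambda$ gives
\[
\log Ee^{\lambda W_n(x)}=(1+o(1))\lambda^2nh\sigma_x^2/2,\qquad|\lambda|\le\lambda_n .
\]
Put $Z_x=W_n(x)/(\sigma_xa_n)$ and $s_n=2\log(1/h)$. For fixed $t\in\R$, the value $\lambda=ts_n/(\sigma_xa_n)$ is $o(\lambda_n)$, so $s_n^{-1}\log Ee^{ts_nZ_x}\to t^2/2$. By the G\"artner--Ellis theorem, $s_n^{-1}\log P(Z_x>y)\to-y^2/2$ for each $y>0$. That is, uniformly over regular points,
\begin{equation}\label{mdp}
P(Z_x>y)=h^{y^2+o(1)} .
\end{equation}

\emph{Upper bound.} The grid has $O(1/h)$ points. If $\varepsilon_0$ is small, \eqref{bern} gives $P(|W_n(x)|>\varepsilon a_n)\le h^2$ whenever $f(x)<\varepsilon_0$. This also settles the case $\sigma=0$.

The windows $I(x)$ split into a bounded number of disjoint families. By Lemma~\ref{l:chi}, only $O(\log n)$ grid points have $\chi(I(x))>1/\log n$. For each of them, \eqref{bern} gives $P(W_n(x)>\varepsilon a_n)\le n^{-c}$. Finally, by \eqref{mdp}, the probability that some regular point has $W_n(x)>(\sigma+\varepsilon)a_n$ is at most $h^{(1+\varepsilon/\sigma)^2-1+o(1)}$.

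\emph{Lower bound.} Take a subinterval of $J$ on which $\sigma_x$ is as close to $\sigma>0$ as we wish. For small $\varepsilon_0$, it contains a set $\Gamma$ of regular points with disjoint windows and with $|\Gamma|$ of order $1/h$. Fix $y\in(0,1)$, and choose $\zeta>0$ so small that $0<y-2\zeta$, $y+2\zeta<1$ and
\[
\Delta:=1+(y-2\zeta)^2-2(y+2\zeta)^2>0 .
\]
Let $B$ be as in Lemma~\ref{l:poin}, and set
\[
Z_x^B=\frac1{\sigma_xa_n}\Big(\sum_{i\in B}g_x(X_i)-qnEg_x(X_1)\Big).
\]
Then
\[
\sigma_xa_n(Z_x-Z_x^B)=\sum_{i\notin B}\{g_x(X_i)-Eg_x(X_1)\}+\{|B^c|-(1-q)n\}Eg_x(X_1).
\]
By Hoeffding's inequality, $\big||B^c|-(1-q)n\big|\le\sqrt n\log n$ except with probability smaller than any power of $n$. The second term is then $O(h\sqrt n\log n)=o(a_n)$. Given such a $B$, the first term obeys \eqref{bern} with $v\le C(1-q)nh$. So we can fix $q<1$ such that, for large $n$,
\begin{equation}\label{thin}
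P(|Z_x-Z_x^B|>\zeta)\le h^2,\qquad x\in\Gamma .
\end{equation}

Let $\varphi$ equal $0$ below $y$, equal $1$ above $y+\zeta$, and be linear in between. Put $G=\sum_{x\in\Gamma}\varphi(Z_x^B)$. By \eqref{mdp} and \eqref{thin},
\[
EG\ge h^{-1+(y+2\zeta)^2+o(1)} .
\]
Deleting an index from $B$ changes at most one $Z_x^B$, and by at most $C/a_n$. For large $n$, it changes $\varphi(Z_x^B)$ only if $Z_x^B>y-\zeta$. Let $M_x$ be the number of observations in $I(x)$. By \eqref{bern}, $M_x\le Cnh$ except with probability $2e^{-cnh}$. Hence \eqref{poin}, \eqref{mdp} and \eqref{thin} give
\[
\Var G\le\frac C{a_n^2}\sum_{x\in\Gamma}E\big[M_x1_{\{Z_x^B>y-\zeta\}}\big]\le h^{-1+(y-2\zeta)^2+o(1)} .
\]
By Chebyshev's inequality, $P(G=0)\le h^{\Delta+o(1)}$. With \eqref{thin}, this shows that $\max_\Gamma Z_x>y-\zeta$ except with probability $n^{-c}$. Since $y-\zeta$ can be arbitrarily close to $1$, \eqref{claim} follows.

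To obtain \eqref{wlaw}, apply \eqref{law} on finitely many subintervals of $J$ on which $w$ is nearly constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:clt}]
Take $\mathcal E$ from Lemma~\ref{l:chi}. If $f(x)>0$ and the pair densities are bounded near $(x,x)$, each term of $\chi((x-h,x+h])$ tends to $0$. Then $x\notin\mathcal E$ by dominated convergence.

We use Stein's method in the form of Bolthausen (1982). By Lemma~\ref{l:var}, replacing $k$ by $\tilde k$ changes the normalized statistic by a variable of variance at most $2\|f\|_\infty\|k-\tilde k\|_2^2$. So we may again assume that $|k|\le1$ and that $k$ has compact support. With $g=g_x$ and $I=I(x)$, put
\[
\xi_i=\frac{g(X_i)-Eg(X_1)}{\sqrt{nh}},\qquad W=\sum_{i\le n}\xi_i,\qquad W_i=\sum_{j\le n,\ |j-i|>L}\xi_j .
\]
Let $\varphi$ be $\cos(t\,\cdot)$ or $\sin(t\,\cdot)$. Lemma~\ref{l:win}, with $\Phi=\varphi(W_i)$ and $\Psi=|t|(nh)^{-1/2}\sum_{|j-i|>L}\bar g(X_j)$, gives
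\[
\sum_i|E\xi_i\varphi(W_i)|\le C\sum_{j>L}\gamma_j .
\]
For fixed $L$, Taylor's formula and $nE|\xi_1|^3=O((nh)^{-1/2})$ give
\[
\sum_iE\xi_i\{\varphi(W)-\varphi(W_i)\}=E\Big[\varphi'(W)\sum_{|i-j|\le L}\xi_i\xi_j\Big]+o(1).
\]
Here $\sum\xi_i^2\to\sigma_x^2$ in $L^2$, since its variance is $O(1/(nh))$ by Lemma~\ref{l:var}. For $1\le|i-j|\le L$,
\[
E|\xi_i\xi_j|\le\frac{C\{P(X_i\in I,X_j\in I)+h^2\}}{nh}=o(1/n),
\]
because $x\notin\mathcal E$. Letting $n\to\infty$ and then $L\to\infty$, we find $EW\varphi(W)-\sigma_x^2E\varphi'(W)\to0$. As $EW^2$ is bounded, $W$ is tight and uniformly integrable. The characteristic function $\phi$ of any limit law thus satisfies $\phi'(t)=-\sigma_x^2t\phi(t)$, so that law is $N(0,\sigma_x^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:m}]
The indices in each residue class modulo $m$ form a stationary NRD sequence. Let $n$ run through a fixed residue class. As a function of the subsample size $n/m+O(1)$, the bandwidth still satisfies (H2). By Theorem~\ref{th:law} with $J=\R$, each subsample contributes at most $(\sigma+o(1))a_n/\sqrt m$ to $\sup_x|W_n(x)|$. Adding the $m$ contributions proves the bound.

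For equality, let $X_i=Y_{\lfloor(i+U)/m\rfloor}$, where the $Y_l$ are independent with density $f$, and $U$ is independent of them and uniform on $\{0,\dots,m-1\}$. This sequence is stationary, and its terms at mutual distances at least $m$ are independent. Up to $O(1)$, $W_n$ is $m$ times the corresponding sum over $Y_1,\dots,Y_{\lfloor n/m\rfloor}$. Theorem~\ref{th:law} gives the limit $\sqrt m\,\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:haz}]
By Taylor's formula, $\hat f_n$ and $\widehat F_n$ have uniform bias $O(h_n^2)$. The estimator $\widehat F_n$ is the convolution of the empirical distribution function with $h_n^{-1}k(\cdot/h_n)$. So \eqref{unif} gives $\|\widehat F_n-F\|_\infty=O(\sqrt{\log n/n}+h_n^2)$ a.s. Now
\[
\hat r_n-r=\frac{\hat f_n-f}{1-F}+\frac{\hat f_n(\widehat F_n-F)}{(1-F)(1-\widehat F_n)}
=\frac{\hat f_n-E\hat f_n}{1-F}+O\Big(\sqrt{\frac{\log n}n}+h_n^2\Big)
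\]
a.s., uniformly on $J$. The remainder is $o(b_n)$, and it is $o((nh_n)^{-1/2})$ if $nh_n^5\to0$. Apply \eqref{wlaw} with $w=1/(1-F)$, and Theorem~\ref{th:clt}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mode}]
Theorem~\ref{th:law}, applied to $k$, $k'$ and $k''$, gives
\[
\|\hat f_n^{(l)}-E\hat f_n^{(l)}\|_\infty=O(b_nh_n^{-l})\quad\text{a.s.},\qquad l=0,1,2.
\]
Also $E\hat f_n^{(l)}(x)=\int f^{(l)}(x-h_nt)k(t)\,dt$. Since $\alpha<1/5$, $\hat f_n\to f$ and $\hat f_n''\to f''$ uniformly a.s. The density $f$ is continuous, vanishes at $\pm\infty$ and has a unique maximizer, so $\theta_n\to\theta$ a.s. From $\hat f_n'(\theta_n)=0$ and the mean value theorem,
\[
\theta_n-\theta=-\frac{\hat f_n'(\theta)}{f''(\theta)+o(1)}\quad\text{a.s.}
\]
Taylor's formula gives $E\hat f_n'(\theta)=\frac12\mu_2f'''(\theta)h_n^2+o(h_n^2)$, and the almost sure rate follows. Finally, Theorem~\ref{th:clt} with the kernel $k'$ shows that $\sqrt{nh_n^3}\,\{\hat f_n'(\theta)-E\hat f_n'(\theta)\}$ converges in law to $N(0,f(\theta)\|k'\|_2^2)$. Slutsky's lemma completes the proof.
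\end{proof}

\end{document}
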